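# Honest and efficient inference for single-index treatment effects when heterogeneity may be weak or absent

Claude

*Autonomous unpublished manuscript*

**Abstract** The index of a single-index treatment effect model is unidentified when the effect is constant, and the usual standard errors are unreliable when it is nearly constant. This paper constructs a confidence interval for index coefficients that needs no identification condition, and finds the shortest length such an interval can have. Asymptotic coverage is uniform over all covariate distributions, all indices, and all links obeying a local bound on total variation, constant links included. For an effect of fixed shape and amplitude $\delta_n$, the same interval has the optimal length, with the exact constant, as soon as $n\delta_n^2\to\infty$, however slowly. If $n\delta_n^2$ stays bounded, no honest interval shrinks. With continuous covariates, the optimal length is the classical semiparametric one. With a discrete covariate it can be larger by any factor, and the coefficient of that covariate has no shrinking honest interval. The main tool is a uniform reduction of the single-index model to a linear instrumental variables model.

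**KEY WORDS**: Double robustness, Efficiency bound, Heterogeneous treatment effect, Single-index model, Weak identification

## 1 Introduction

Studies of heterogeneous treatment effects (HTE) ask which covariates modify the effect of a treatment, and by how much. A single-index model answers with one vector of coefficients. Yu, Chang, Yu, Chen and Wu (2025) estimate this vector from observational data by fitting a Hermite series to doubly robust pseudo-outcomes. They aim at inference that restricts neither the size of the link nor the support of the index. Their theory requires an information matrix bounded away from singularity, and so presumes substantial heterogeneity. Yet the presence of heterogeneity is usually what a study sets out to learn.

In statistics, root-$n$ estimation of an index was established by Ichimura (1993), Horowitz and Härdle (1996) and Hristache, Juditsky and Spokoiny (2001), among others. Newey and Stoker (1993) derived the efficiency bound and showed that combinations of weighted average derivatives approach it. These results concern a fixed, smooth, nonconstant link. Eftekhari, Banerjee and Ritov (2021) and Lanteri, Maggioni and Vigogna (2022) allow rougher links, under symmetry or linearity conditions on the covariates.

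In econometrics, it is known that an almost surely bounded interval cannot be uniformly valid near a point of nonidentification (Gleser and Hwang, 1987; Dufour, 1997). Robust procedures exist for parametric and moment condition models (Chaudhuri and Zivot, 2011; Andrews and Cheng, 2012; Andrews and Mikusheva, 2016), and Kaji (2021) studies semiparametric estimation under weak identification. The closest work we know is Lee (2024), whose score tests of a hypothesized index remain locally regular when the link is nearly flat. To our knowledge, no earlier procedure gives efficient intervals for individual coefficients with coverage uniform over links and designs, and the best length of such intervals was unknown.

We settle both questions. Our interval is valid without identification, and it is optimal at every signal strength at which an interval can shrink. It needs no smoothness of the covariate density, and it estimates neither that density nor the link. The matching lower bound shows that robustness is free when all covariates are continuous. With a discrete covariate, the classical efficiency bound must be replaced by a different one.

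Several ingredients are borrowed. The integration by parts goes back to Stoker (1986). Its use with a kernel density estimate needs smoothness that grows with the dimension (Delyon and Portier, 2016). We use minimax balancing weights instead, as in Hirshberg and Wager (2021), and analyze them by the stratification argument of discrepancy theory (Beck and Chen, 1987). Regularized moment weighting is due to Carrasco and Florens (2000), and critical values that depend on a first-stage statistic to Lee, McCrary, Moreira and Porter (2022).

Section 2 describes the model and the procedure, and Section 3 states the results. Section 4 gives examples, Section 5 revisits the application of Yu et al., and Section 6 concludes. The Appendix contains the proofs.

## 2 Estimation of heterogeneous treatment effect

### 2.1 Notation, data structure and target estimand

We observe $n$ independent copies of $(Y,D,X,W)$. The treatment is $D\in\{0,1\}$, and $Y(0),Y(1)$ are the potential outcomes. The covariates are $X\in\mathbb R^q$, with $q\ge2$ fixed, and a vector $W$ with values in a fixed finite set $\mathcal W$. The vector $W$ may be absent. The model for the conditional average treatment effect is

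$$\tau(x,w)=E[Y(1)-Y(0)\mid X=x,W=w]=g(\beta^\top x+\zeta^\top w),\qquad \beta=(1,b^\top)^\top. \tag{2.1}$$

The link $g$ is unknown, and $b\in\mathbb R^{q-1}$ and $\zeta$ are unrestricted. The target is $\theta=a^\top b$ for a given $a\ne0$. If the index is scaled to unit length, the entries of $b$ are ratios of its coefficients.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. The subscript $-1$ deletes the first entry or row. The level $\alpha\in(0,1/2)$ is fixed, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.2 Assumptions

**Assumption 1** (Consistency). $Y=Y(D)$.

**Assumption 2** (No unmeasured confounding). $(Y(0),Y(1))$ is independent of $D$ given $(X,W)$.

**Assumption 3** (Overlap). The propensity score $\pi=P(D=1\mid X,W)$ lies in $(0,1)$.

**Assumption 4** (Nuisance fits). Estimates $\hat\pi$ of $\pi$ and $\hat\mu_d$ of $\mu_d=E[Y\mid X,W,D=d]$ come from an independent sample, and $0<\hat\pi<1$. We condition on that sample.

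**Remark 1.** The propensity score may approach zero or one in the tails. Any fitting method is allowed.

### 2.3 Estimation procedures

The doubly robust pseudo-outcome (see Kennedy, 2023) is $\hat Y=\hat\mu_1-\hat\mu_0+\hat e$, where

$$\hat e=\frac{D(Y-\hat\mu_1)}{\hat\pi}-\frac{(1-D)(Y-\hat\mu_0)}{1-\hat\pi}.$$

It satisfies

$$E[\hat Y\mid X,W]=\tau+B,\qquad B=(\hat\pi-\pi)\Big\{\frac{\hat\mu_1-\mu_1}{\hat\pi}+\frac{\hat\mu_0-\mu_0}{1-\hat\pi}\Big\}.$$

**Instruments.** Fix $\psi\in C_c^\infty((-1,1)^q)$ with $\int\psi=1$. Enumerate all triples $(w_j,x_j,l_j)\in\mathcal W\times\mathbb Q^q\times\mathbb Q_{>0}$. Put

$$\psi_j(x)=\psi\{(x-x_j)/l_j\},\qquad S_j=x_j+[-l_j,l_j]^q,\qquad \varrho_j=\max_{x\in S_j}|x|.$$

The function $\tau(\cdot,w)$ is constant along lines orthogonal to $\beta$. Hence, even for a nondifferentiable link,

$$-\int\tau(x,w_j)\nabla\psi_j(x)\,dx=\beta\,\xi_j^\circ,\qquad \xi_j^\circ=-\int\tau(x,w_j)\,\partial_1\psi_j(x)\,dx. \tag{2.2}$$

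**Weights.** For $v=(v_1,\dots,v_n)$ with $v_i\in\mathbb R^q$, define

$$\Delta_j(v)=\sup_H\Big|\frac1n\sum_i v_i1\{X_i\in H\}+\int_H\nabla\psi_j(x)\,dx\Big|,$$

where $H$ ranges over open and closed half-spaces. Let $(v_{ij})_{i\le n}$ solve the convex problem

$$N_j^2=\min_v\Big\{1+\frac1n\sum_i|v_i|^2+n^{1+1/(4q)}\Delta_j(v)^2\Big\}, \tag{2.3}$$

subject to $|v_i|\le\log n$, and to $v_i=0$ unless $X_i\in S_j$ and $W_i=w_j$. Balancing every half-space balances single-index functions in all directions at once, so no preliminary index is needed.

**Reduced form.** Put $\kappa_j=\exp(-j-\varrho_j^3)$ and $J=\lceil\log n\rceil$. Let $M_i$ be the $q\times J$ matrix with columns $\kappa_jv_{ij}/N_j$. Define

$$T=\frac1{\sqrt n}\sum_iM_i\hat Y_i,\qquad \hat\Sigma(A)=\frac1n\sum_i\hat e_i^2\langle A,M_i\rangle^2,\qquad \hat t=1+\frac1n\sum_i\hat e_i^2|M_i|^2 .$$

Lemma 1 shows that $T$ equals $\beta\xi^\top$ plus noise, for some vector $\xi$. This is the reduced form of a linear instrumental variables model with first stage $\xi$.

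**Interval.** Let $\hat\xi^\top$ be the first row of $T$, and put

$$F=|\hat\xi|/\sqrt{\hat t},\qquad \tilde b=T_{-1}\hat\xi/|\hat\xi|^2,\qquad \hat\rho=\hat t\,(F^{-1/2}+1/\log n).$$

For a matrix or vector $C$ with $q-1$ rows, write $A_b(C)=[-b,\ I_{q-1}]^\top C$, so that $\beta^\top A_b(C)=0$. Let $\hat C$ solve

$$\hat s^2=\min_{C:\,C\hat\xi=a}\big\{\hat\Sigma(A_{\tilde b}(C))+\hat\rho\,|A_{\tilde b}(C)|^2\big\}, \tag{2.4}$$

and set $\hat\theta=\langle\hat C,T_{-1}\rangle$. With the constant $F_\alpha$ of Theorem 1, the interval is

$$\hat{\mathcal I}_n=\begin{cases}\hat\theta\pm(z_{\alpha/2}+F^{-1/4})\,\hat s,&F\ge F_\alpha,\\ \mathbb R,&F<F_\alpha.\end{cases}$$

## 3 Asymptotic properties

Let $L\ge1$, $G(r)=Le^{Lr^2}$ and $\varepsilon_n\to0$. Coverage uses only the first two of the following conditions.

- **C1.** For all $w\in\mathcal W$ and $r\ge0$, the supremum of $|g|$ plus the total variation of $g$ on $\{\beta^\top x+\zeta^\top w:|x|\le r\}$ is at most $G(r)$.

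- **C2.** Each of $E[Y^4\mid X,W,D]$, $|\hat\mu_0|$, $|\hat\mu_1|$, $1/\hat\pi$ and $1/(1-\hat\pi)$ is at most $G(|X|)$. Also $\operatorname{Var}(Y\mid X,W,D)\ge1/L$ and $nE[B^2]\le\varepsilon_n$.

- **C3.** The law of $(X,W)$ and the functions $\pi$ and $\sigma_d^2=\operatorname{Var}(Y\mid X,W,D=d)$ do not depend on $n$. The covariates have a density $f(x,w)$. For each $w$, it vanishes outside an open convex set $\mathcal X_w$ and is bounded away from zero on compact subsets of $\mathcal X_w$. Moreover,
$$E[\hat e^2\mid X,W]\to_p\sigma^2:=\sigma_1^2/\pi+\sigma_0^2/(1-\pi).$$

- **C4.** The vectors $b,\zeta$ are fixed, and $g=\tau_0+\delta_nh_0$ with $\tau_0$ constant, $0<\delta_n\le1$ and $h_0$ locally absolutely continuous. Put $U=\beta^\top X$, $h=h_0(U+\zeta^\top W)$ and $\dot h=h_0'(U+\zeta^\top W)$. Then $E[h^2+|X|^2+\dot h^2|X|^2]<\infty$ and $P(\dot h\ne0)>0$.

- **C5.** The outcome is normal given $(X,W,D)$, and $\hat\pi=\pi$. The map $b'\mapsto h_0(X_1+b'^\top X_{-1}+\zeta^\top W)$ is differentiable in mean square at $b$, with derivative $\dot hX_{-1}$.

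**Remark 2.** Condition C1 allows constant, discontinuous and unbounded links, and it covers the Hermite–Sobolev balls of Yu et al. The last part of C2 is a product-rate condition, and it is automatic when $\pi$ is known. The sets $\mathcal X_w$ may be unbounded and unknown. The limit in C3 expresses consistency of the nuisance fits. Condition C5 is used only in Theorems 3 and 4.

Let $\mathcal P_n(L,\varepsilon_n)$ contain every configuration of law, fits and parameters $(b,\zeta,g)$ that satisfies (2.1), Assumptions 1–4, C1 and C2. The covariate law is arbitrary and may be discrete. We call intervals $\mathcal I_n$ *honest* if, for every $L$ and every $\varepsilon_n\to0$,

$$\liminf_{n\to\infty}\ \inf_{\mathcal P_n(L,\varepsilon_n)}P(\theta\in\mathcal I_n)\ge1-\alpha .$$

Honest tests, and honest intervals for entries of $\zeta$, are defined in the same way.

**Theorem 1.** *There is a constant $F_\alpha$, depending only on $\alpha$, for which $\hat{\mathcal I}_n$ is honest.*

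To describe the length, let $\lambda_n=n\delta_n^2$, which is proportional to $n\operatorname{Var}\{\tau(X,W)\}$. Define

$$\bar X=\frac{E[\sigma^{-2}X_{-1}\mid U,W]}{E[\sigma^{-2}\mid U,W]},\qquad I_*=E\big[\sigma^{-2}\dot h^2(X_{-1}-\bar X)(X_{-1}-\bar X)^\top\big],$$

$$\ell_n=2z_{\alpha/2}\sqrt{a^\top I_*^{-1}a/\lambda_n}.$$

The matrix $I_*$ is positive definite, because $P(\dot h\neq 0)>0$ and $X_{-1}$ has a density given $(U,W)$.

**Theorem 2.** *Under C1–C4, if $\lambda_n\to\infty$ at any rate, then for every $\epsilon>0$,*
$$P\{\operatorname{length}(\hat{\mathcal I}_n)\le(1+\epsilon)\ell_n\}\to1 .$$

The next theorem shows that neither the length nor the condition on $\lambda_n$ can be improved. It holds at each true model, and not merely in the worst case.

**Theorem 3.** *Assume C1–C5. The following statements hold even if the covariate law, $\pi$, $\sigma_0$ and $\sigma_1$ are known.*

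*(a) If $\lambda_n\to\infty$, every honest interval for $\theta$ satisfies, for every $\epsilon\in(0,1)$,*
$$\limsup_nP\{\operatorname{length}(\mathcal I_n)\le(1-\epsilon)\ell_n\}<1 .$$

*(b) If $\lambda_n$ is bounded, every honest interval for $\theta$ satisfies $\liminf_nP\{[-n,n]\subset\mathcal I_n\}>0$.*

*(c) Whatever $\lambda_n$ is, every honest interval for an entry of $\zeta$ satisfies $\liminf_nP\{[-n,n]\subset\mathcal I_n\}\ge1-2\alpha$.*

**Remark 3.** Write $\|\phi\|^2=E[\phi^2/\sigma^2]$. For $u\in\mathbb R^{q-1}$, the matrix $I_*$ and the classical information $I_{\rm cl}$ are given by

$$u^\top I_*u=\inf_\phi\|\dot h\,u^\top X_{-1}-\phi(U,W)\|^2,$$

$$u^\top I_{\rm cl}u=\inf_{\phi,\,u'}\|\dot h\,(u^\top X_{-1}-u'^\top W)-\phi(U+\zeta^\top W)\|^2 .$$

They agree when $W$ is absent. Otherwise $I_*\preceq I_{\rm cl}$, and $I_*$ is the information of a model with a separate link in each stratum, as in the partial dimension reduction of Chiaromonte, Cook and Li (2002). The reason is that a large $\zeta$ sends the strata to disjoint parts of the link. Classical identification conditions exclude such values (Ichimura, 1993). Theorem 3(a) shows that they determine the attainable precision for $b$ even when the true $\zeta$ is zero.

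**Remark 4.** Part (a) does not rely on the rough links allowed by C1. Suppose $X$ is bounded and $h_0$ is $C^m$. The alternatives in the proof can then be given one fixed $\zeta$, and links that differ from $\tau_0$ by compactly supported functions of $C^m$ norm $O(\delta_n)$. So when $\delta_n\to0$, the bound also holds for intervals that are honest only over one Sobolev ball around $\tau_0$.

When $\lambda_n$ is bounded, intervals cannot shrink, but tests still have power. The reduced form attains the power envelope in this regime too.

**Theorem 4.** *Let $A\neq 0$ be a fixed matrix with $q$ rows, padded with zero columns. Consider the test that rejects when*
$$\langle A,T\rangle>z_\alpha\{\hat\Sigma(A)+|A|^2/\log n\}^{1/2}. \tag{3.1}$$

*(a) The test is honest for the hypothesis $\beta^\top A=0$.*

*(b) Assume C1–C5, $\lambda_n\to\lambda\in(0,\infty)$ and $b'\ne b$. Put $d=\sqrt\lambda\,\inf_\phi\|h-\phi(X_1+b'^\top X_{-1},W)\|$. Every honest test of the value $b'$ has limiting power at most $\Phi(d-z_\alpha)$. Tests of the form (3.1) come arbitrarily close to this power.*

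If the columns of $A$ are proportional to $(-\theta_0,a^\top)^\top$, part (a) tests $\theta=\theta_0$ with an ordinary normal critical value.

## 4 Examples

**The Gaussian simulation design of Yu et al.** Here $X\sim N(0,I_3)$, the propensity score is logistic, the errors are standard normal, and the link is linear or cubic. Correct parametric nuisance models, fitted on $n^{3/4}$ extra observations, give $E[B^2]=O_p(n^{-3/2})$. Theorems 1 and 2 apply with $\sigma^{-2}=\pi(1-\pi)$, although $\pi$ is not bounded away from zero or one. They still apply after the link is multiplied by $n^{-1/2}\log\log n$. Since $W$ is absent, the interval attains the classical efficiency bound in both cases.

**The cost of one binary covariate.** Let $X_1$ and $V$ be uniform on $(-1,1)$, and let $W$ be uniform on $\{-1,1\}$, all independent. Put $X_2=kWX_1+V$ for a constant $k$. Take $\pi=1/2$, standard normal errors and $\tau=\delta_nX_1$ with $\lambda_n\to\infty$, so that $b=\zeta=0$.

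The variable $X_2$ is orthogonal to $W$ and to every function of $X_1$, while its residual given $(X_1,W)$ is $V$. Therefore

$$I_{\rm cl}=(1+k^2)/12,\qquad I_*=1/12 .$$

The optimal honest interval is $\sqrt{1+k^2}$ times as long as the classical efficient interval, although $W$ does not modify the effect.

## 5 National Health and Nutrition Examination Survey

Yu et al. study school meal programs and body mass index, using two ages and nine binary covariates. They estimate an average effect of zero. Their unit-length index has coefficient $-0.995$ on one binary covariate, with a reported $p$-value of $0.003$. Every other coefficient is below $0.06$ in absolute value.

The mechanism behind Theorem 3(c) applies to this finding. Suppose the covariates are bounded and $W_k\in\{0,1\}$. Add a large number $z$, of either sign, to the true coefficient of $W_k$. The two groups then occupy disjoint ranges of the index. Using $g(u)$ on one range and $g(u-z)$ on the other leaves the law of the data unchanged. After normalization, the new index is as close as desired to either sign of the $k$th coordinate vector.

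An index of the reported form is thus compatible with every true index, including one in which that covariate plays no role. Without further restrictions, such an estimate is not evidence of effect modification. This is a statement about the model, and we have not reanalyzed the data.

## 6 Conclusion

One interval is valid without identification and has the optimal length whenever $n\delta_n^2\to\infty$. That length is governed by $I_*$, which can be much smaller than the classical information when some covariates are discrete.

The results have limits. The dimension is fixed, and optimality is proved for a fixed link shape and convex supports. We have not computed $F_\alpha$, and the value our proof yields is very conservative; the tests (3.1) do not involve it. Monotonicity of the link, or a bound on $\zeta$, can exclude the alternatives behind Theorem 3(a) and (c). The optimal honest length under those restrictions remains open.

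## Appendix

Below, $K$ denotes constants depending only on $L$ and $q$, and $K_0$ denotes absolute constants. Let $\mathcal F$ be generated by the covariates of the sample. Put $\Sigma=E[\hat\Sigma\mid\mathcal F]$ and $t=E[\hat t\mid\mathcal F]=1+\operatorname{tr}\Sigma$. We work on the $\mathcal F$-event $\sum_iB_i^2\le\sqrt{\varepsilon_n}$, whose probability is at least $1-\sqrt{\varepsilon_n}$.

**Lemma 1.** *Let $\xi_j=\sqrt n\,\kappa_j\xi_j^\circ/N_j$ and $Z=n^{-1/2}\sum_iM_i(\hat Y_i-E[\hat Y_i\mid\mathcal F])$. The following hold conditionally on $\mathcal F$, uniformly over $\mathcal P_n(L,\varepsilon_n)$.*

*(i) $t\le K$, $|\xi|\le K\sqrt n$ and $|T-\beta\xi^\top-Z|=o(1)$.*

*(ii) $E|Z|^2\le t$, and $E|Z|^4\le4t^2$ for large $n$.*

*(iii) $\|\hat\Sigma-\Sigma\|_{\rm op}+|\hat t-t|\le n^{-1/3}$ with probability $1-o(1)$.*

*(iv) Let $A\ne0$ and $s>0$ be $\mathcal F$-measurable, with $s^2\ge\Sigma(A)+|A|^2/\log n$. Then, uniformly in $y\ge y_0>0$,*
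$$P(\langle A,T-\beta\xi^\top\rangle>ys)\le1-\Phi(y)+o(1).$$

**Proof.** On a compact interval, a function of bounded variation is a constant plus a signed mixture of indicators $1\{u>c\}$ and $1\{u\ge c\}$. The mixture has mass at most the total variation. So C1, (2.2) and (2.3) give

$$\Big|\frac1n\sum_iv_{ij}\tau(X_i,W_i)-\beta\xi_j^\circ\Big|\le G(\varrho_j)\,N_j\,n^{-1/2-1/(8q)} .$$

Hence $T=\beta\xi^\top+Z+R_1+R_2$, where $|R_1|\le Kn^{-1/(8q)}$ and $R_2=n^{-1/2}\sum_iM_iB_i$.

By C2, $E[\hat e^2\mid X,W]\ge1/L$ and $E[\hat e^4\mid X,W]\le16G(|X|)^8$. The first bound and the Cauchy–Schwarz inequality give

$$\langle A,R_2\rangle^2\le L\sqrt{\varepsilon_n}\,\Sigma(A).$$

Since $n^{-1}\sum_i|v_{ij}|^2\le N_j^2$, we have

$$t\le1+4\sum_j\kappa_j^2G(\varrho_j)^4\le K,\qquad |\xi|\le\sqrt n\sum_j\kappa_jG(\varrho_j)+|R_1| .$$

This proves (i).

Next, $|M_i|\le e^{-|X_i|^3}\log n$. So the independent centered summands $Z_i$ of $Z$ satisfy $\sum_iE|Z_i|^4\le Kn^{-1}\log^4n$. Also $E\langle A,Z\rangle^2\le\Sigma(A)$. Part (ii) follows from $E|Z|^4\le3(E|Z|^2)^2+\sum_iE|Z_i|^4$. The mean squares of $\hat t-t$ and of the Frobenius norm of $\hat\Sigma-\Sigma$ are likewise at most $Kn^{-1}\log^4n$, which gives (iii).

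In (iv), $\langle A,R_1+R_2\rangle/s=o(1)$. The sum $\langle A,Z\rangle/s$ has variance at most one, and the fourth moments of its terms add up to at most $Kn^{-1}\log^6n$. Along any subsequence on which the variance converges, the sum has a centered, possibly degenerate, normal limit with variance at most one. This proves (iv). ∎

The next lemma is deterministic. Its constants do not depend on $b$ or on the dimensions.

**Lemma 2.** *Let $T=\beta\xi^\top+Z'$ with $\xi\neq0$ and $|Z'|\le y$. Let $0\le\Sigma(A)\le|A|^2$ and $0<\rho\le2$. Suppose that, for some $\nu$ below a small absolute constant,*

$$\frac{y}{|\xi|\sqrt\rho}\le\nu,\qquad\|\hat\Sigma-\Sigma\|_{\rm op}+|\hat\rho-\rho|\le\nu\rho .$$

*Let $C_0$ minimize $\mathcal Q(C)=\Sigma(A_b(C))+\rho|A_b(C)|^2$ subject to $C\xi=a$, and put $s^2=\mathcal Q(C_0)$. Then*

$$|\hat s/s-1|\le K_0\nu,\qquad|\hat\theta-\theta-\langle A_b(C_0),Z'\rangle|\le K_0\nu ys/\sqrt\rho .$$

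**Proof.** Since $\hat C\hat\xi=a$ and $\beta^\top A_b(\hat C)=0$, we have exactly

$$\hat\theta-\theta=\langle A_b(\hat C),T\rangle=\langle A_b(\hat C),Z'\rangle. \tag{A.1}$$

Also $\tilde b-b=[-b,\ I_{q-1}]Z'\hat\xi/|\hat\xi|^2$. Hence, for every $C$,

$$|A_{\tilde b}(C)-A_b(C)|=|(\tilde b-b)^\top C|\le y\,|A_b(C)|/|\hat\xi| .$$

Put $\Gamma=I_J+(\xi-\hat\xi)\hat\xi^\top/|\hat\xi|^2$. Then $\Gamma\hat\xi=\xi$ and $\|\Gamma-I_J\|_{\rm op}\le y/|\hat\xi|<1$. So $\hat C=C_1\Gamma$, where $C_1$ minimizes

$$\tilde{\mathcal Q}(C)=\hat\Sigma(A_{\tilde b}(C\Gamma))+\hat\rho\,|A_{\tilde b}(C\Gamma)|^2$$

over the same affine set $\{C\xi=a\}$ as $C_0$. The preceding bounds give

$$|A_{\tilde b}(C\Gamma)-A_b(C)|\le K_0y|A_b(C)|/|\xi|\le K_0\nu\,\mathcal Q(C)^{1/2}.$$

Therefore $|\tilde{\mathcal Q}-\mathcal Q|\le K_0\nu\mathcal Q$, which proves the first claim.

Let $C_2=C_1-C_0$, and use the same symbols for the associated bilinear forms. Optimality gives $\mathcal Q(C_0,C_2)=\tilde{\mathcal Q}(C_1,C_2)=0$. Thus

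$$\mathcal Q(C_2)=(\mathcal Q-\tilde{\mathcal Q})(C_1,C_2)\le K_0\nu s\,\mathcal Q(C_2)^{1/2}.$$

It follows that $|A_b(\hat C)-A_b(C_0)|\le K_0\nu s/\sqrt\rho$. Now apply (A.1). ∎

**Proof of Theorem 1.** Condition on $\mathcal F$, and discard the complement of the event in Lemma 1(iii). Divide $T,\xi,Z$ by $\sqrt t$, and divide $\Sigma,\hat\Sigma,\hat t$ by $t$. This leaves $F,\hat\theta,\hat s$ unchanged and makes $\operatorname{tr}\Sigma\le1$. Write $F_0=|\xi|$, $Z'=T-\beta\xi^\top$ and $z=z_{\alpha/2}$. Each requirement below that $F_\alpha$ be large depends only on $\alpha$.

Suppose first that $F_0\le F_\alpha/4$. Noncoverage requires $F\ge F_\alpha$, and hence $|Z|\ge F_\alpha/2$ for large $n$. This has probability at most $4/F_\alpha^2\le\alpha$.

Now suppose that $F_0>F_\alpha/4$. Outside an event of probability at most $4F_0^{-2/5}$, we have $|Z|\le F_0^{1/10}$, and so $|Z'|\le y:=2F_0^{1/10}$. Put $\rho=F_0^{-1/2}+1/\log n$. Both $F/F_0$ and $\hat\rho/\rho$ are within $K_0(y/F_0+n^{-1/3})$ of one. So Lemma 2 applies with

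$$\nu=K_0\{y/(F_0\sqrt\rho)+n^{-1/3}\log n\}.$$

Because $F_0\le K\sqrt n$, both $\nu$ and $\nu y/\sqrt\rho$ are at most $K_0F_0^{-3/10}+o(1)$. Also $F\le2F_0$. Noncoverage therefore implies

$$\frac{|\langle A_b(C_0),Z'\rangle|}{s}>z+(2F_0)^{-1/4}-K_0(1+z)F_0^{-3/10}-o(1)\ge z+\tfrac12F_0^{-1/4}-o(1).$$

The pair $(C_0,s)$ is $\mathcal F$-measurable and meets the condition of Lemma 1(iv). Applying that bound to both signs, the conditional probability of noncoverage is at most

$$\alpha-\Phi'(z+1)F_0^{-1/4}+4F_0^{-2/5}+o(1).$$

For large $F_\alpha$ this is at most $\alpha+o(1)$. All remainders are uniform, so averaging over $\mathcal F$ completes the proof. ∎

From now on C1–C3 hold. They imply that $\sigma^2\ge1/L$ and that $\sigma^2$ is locally bounded. Call $j$ *interior* if $S_j\subset\mathcal X_{w_j}$. For such $j$, define the bounded function

$$r_j(x,w)=-1\{w=w_j\}\nabla\psi_j(x)/f(x,w).$$

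We use the following consequence of Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). Consider function classes that are uniformly bounded and have uniformly polynomial $L^2$ covering numbers under all probability measures. If their second moments are at most $\varsigma_n^2\in[1/n,1]$, then the supremum of $|(\mathbb P_n-P)\phi|$ over the class has mean $O(\varsigma_n\sqrt{\log n/n}+\log n/n)$.

**Lemma 3.** *For each interior $j$, $\ n^{-1}\sum_i|v_{ij}-r_j(X_i,W_i)|^2\to_p0$ and $N_j^2\to_p1+E|r_j|^2$.*

**Proof.** Drop the index $j$. We first construct feasible weights with small imbalance.

Split $S\times\{w\}$ into $m^q$ equal cubes $Q$, where $m=\lceil n^{1/(3q)}\rceil$. Put $d_Q=(P-\mathbb P_n)(r1_Q)$. Both $\sum_Q|d_Q|^2$ and $\sum_Q(\mathbb P_nQ-PQ)^2$ are $O_p(1/n)$. By C3, it follows that $\min_Q\mathbb P_nQ\ge cn^{-1/3}$ with probability tending to one, for some $c>0$.

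For observations in $Q$, set $v_i^\circ=r(X_i,W_i)+d_Q/\mathbb P_nQ$. The corrections are uniformly $O_p(n^{-1/6})$, so $v^\circ$ is feasible with probability tending to one. Let $p_H$ equal $P(H\mid Q)$ on each $Q$. The imbalance of $v^\circ$ on $H$ is

$$(\mathbb P_n-P)\{r(1_H-p_H)\}+\sum_Qd_Q\{\mathbb P_n(H\mid Q)-P(H\mid Q)\}. \tag{A.2}$$

The function $r(1_H-p_H)$ vanishes outside the $O(m^{q-1})$ cubes that meet the boundary of $H$. Since $|r|^2f$ is bounded, its second moment is $O(1/m)$. Half-spaces form a VC class. By Jensen's inequality, their conditional expectations $p_H$ also have polynomial covering numbers. The first term of (A.2) is therefore $O_p(n^{-1/2-1/(6q)}\sqrt{\log n})$, uniformly in $H$.

Given the cube memberships, the VC inequality bounds the mean of $\sup_H|\mathbb P_n(H\mid Q)-P(H\mid Q)|^2$ by a constant times $\log n/(n\mathbb P_nQ)$. By the Cauchy–Schwarz inequality, the second term of (A.2) is uniformly $O_p(n^{-2/3}\sqrt{\log n})$.

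Thus $n^{1+1/(4q)}\Delta(v^\circ)^2\to_p0$, and $N^2\le1+E|r|^2+o_p(1)$. The minimizer $v$ consequently satisfies

$$\mathbb P_n|v|^2\le E|r|^2+o_p(1),\qquad \Delta(v)\to_p0 .$$

The second property gives $\mathbb P_nv^\top\phi\to_pEr^\top\phi$ whenever the entries of $\phi$ are finite linear combinations of half-space indicators. Such combinations are dense in $L^2$ on $S\times\{w\}$, by the Cramér–Wold theorem. Hence $\mathbb P_nv^\top r\to_pE|r|^2$. Expanding $\mathbb P_n|v-r|^2$ gives the first claim, and $N^2\ge1+\mathbb P_n|v|^2$ gives the second. ∎

Let $(\cdot,\cdot)$ be the inner product of the norm in Remark 3. For a finite family $c=(c_j)$ of vectors in $\mathbb R^{q-1}$, indexed by interior $j$, put

$$\phi_{b',c}=\sigma^2\sum_jA_{b'}(c_j)^\top r_j .$$

**Lemma 4.** *For every $b'$, the functions $\phi_{b',c}$ are dense in the orthogonal complement of the functions of $(X_1+b'^\top X_{-1},W)$.*

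**Proof.** If $\|\phi\|<\infty$, then $\phi(\cdot,w)$ is locally Lebesgue integrable on $\mathcal X_w$, and

$$(\phi_{b',c},\phi)=-\sum_j\int\phi(x,w_j)\,A_{b'}(c_j)^\top\nabla\psi_j(x)\,dx. \tag{A.3}$$

This vanishes if $\phi$ depends only on $(x_1+b'^\top x_{-1},w)$.

Conversely, suppose it vanishes for all $c$. By continuity, it then vanishes for all cubes in $\mathcal X_w$ with rational side and arbitrary center. So the mollifications of $\phi(\cdot,w)$ by $\psi$ have zero derivative in every direction orthogonal to $(1,b'^\top)^\top$. Letting the side shrink, the same holds for $\phi(\cdot,w)$ as a distribution. Locally, then, $\phi(\cdot,w)$ is almost everywhere a function of $x_1+b'^\top x_{-1}$. The hyperplane sections of $\mathcal X_w$ are connected, so this holds on all of $\mathcal X_w$. ∎

**Proof of Theorem 2.** For interior $j$, put $\bar\xi_j=\int\dot h(x,w_j)\psi_j(x)\,dx$, so that $\xi_j^\circ=\delta_n\bar\xi_j$. Since $P(\dot h\ne0)>0$, some interior $j_0$ has $\bar\xi_{j_0}\ne0$. Lemmas 1 and 3 give

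$$\frac{N_j\hat\xi_j}{\kappa_j\sqrt{\lambda_n}}\to_p\bar\xi_j,\qquad F\to_p\infty,\qquad\hat\rho\to_p0,\qquad\tilde b\to_pb .$$

For interior $j$ and $k$, we also have

$$\frac1n\sum_i\hat e_i^2v_{ij}v_{ik}^\top\to_pE[\sigma^2r_jr_k^\top]. \tag{A.4}$$

Indeed, Lemma 1(iii) replaces $\hat e_i^2$ by its conditional mean, which is bounded on the cubes. Lemma 3 then replaces $v$ by $r$, and C3 with bounded convergence gives the limit.

Along a line with direction $A_b(c_j)$, the function $\dot h$ is constant and $x_{-1}$ has derivative $c_j$. Integration by parts in (A.3) therefore gives

$$(\phi_{b,c},\dot hX_{-1})=\sum_jc_j\bar\xi_j .$$

The function $\phi^*=a^\top I_*^{-1}\dot h(X_{-1}-\bar X)$ is orthogonal to all functions of $(U,W)$. It satisfies $(\phi^*,\dot hX_{-1})=a$ and $\|\phi^*\|^2=a^\top I_*^{-1}a$. Approximate it using Lemma 4, and then adjust $c_{j_0}$ slightly. For any $\epsilon'>0$, this gives a finite family with

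$$\sum_jc_j\bar\xi_j=a,\qquad\|\phi_{b,c}\|^2\le a^\top I_*^{-1}a+\epsilon' .$$

Let $C$ have columns $c_jN_j/(\kappa_j\sqrt{\lambda_n})$ for $j$ in this family, and zero columns elsewhere. A change of $o_p(1)$ in $c_{j_0}$ makes $C\hat\xi=a$. Using this $C$ in (2.4) and applying (A.4), we get

$$\lambda_n\hat s^2\le\|\phi_{b,c}\|^2+o_p(1).$$

Since $\epsilon'$ is arbitrary and $F\to_p\infty$, the theorem follows. ∎

For the lower bounds, put $\omega=\sigma_1^2/(\pi\sigma^2)\in(0,1)$. Given a function $\tau'$, let $P[\tau']$ be the law of the sample with regression functions

$$\mu_1+\omega(\tau'-\tau),\qquad\mu_0-(1-\omega)(\tau'-\tau).$$

Everything else, including the nuisance fits, is unchanged. The treatment effect under $P[\tau']$ is $\tau'$.

**Lemma 5.** *Assume C1–C5.*

*(i) If $\|\sqrt n(\tau_n'-\tau)-\eta\|\to0$, then*
$$\log\frac{dP[\tau_n']}{dP[\tau]}=\mathbb S_n(\eta)-\frac{\|\eta\|^2}{2}+o_p(1),$$
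*where $\mathbb S_n$ is linear and $\mathbb S_n(\eta)\to_dN(0,\|\eta\|^2)$. In particular, the two laws are mutually contiguous.*

*(ii) Let $\tau_n'(x,w)=g_n(\beta_n^\top x,w)$, where $\beta_n=(1,b_n^\top)^\top$ and each $g_n(\cdot,w)$ obeys C1 with $\zeta=0$ and a common constant. Then, for some $L'$, the law $P[\tau_n']$ is within total variation $o(1)$ of a member of $\mathcal P_n(L',0)$ with parameter $b_n$. Any one entry of that member's $\zeta$ can be made at least $n$, or at most $-n$.*

**Proof.** (i) Given $(X,W,D)$, the standardized normal outcome is shifted by $(\tau_n'-\tau)V$, where

$$V=\sigma^{-2}\{D\sigma_1/\pi-(1-D)\sigma_0/(1-\pi)\},\qquad E[V^2\mid X,W]=\sigma^{-2}.$$

Take $\mathbb S_n(\eta)=n^{-1/2}\sum_i\eta(X_i,W_i)V_i\epsilon_i$, where $\epsilon_i$ are the standardized errors. The expansion follows from the normal likelihood, the law of large numbers and the central limit theorem.

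(ii) There is nothing to prove if $W$ is absent. Otherwise choose $r_n$ with $nP(|X|>r_n)\to0$. Take a vector with nonzero entries whose inner products with the points of $\mathcal W$ are distinct. Let $\zeta_n$ be a multiple of it, of either sign, so large that its entries exceed $n$ in absolute value and the intervals

$$\zeta_n^\top w+[-r_n|\beta_n|,\ r_n|\beta_n|],\qquad w\in\mathcal W,$$

are disjoint. Define $g^\sharp(u)=g_n(u-\zeta_n^\top w,w)$ on the interval for $w$, and $g^\sharp=\tau_0$ elsewhere.

The function $\tau^\sharp(x,w)=g^\sharp(\beta_n^\top x+\zeta_n^\top w)$ satisfies (2.1) and equals $\tau_n'$ for $|x|\le r_n$. So $P[\tau^\sharp]$ and $P[\tau'_n]$ differ by at most $nP(|X|>r_n)$ in total variation.

For $r\le r_n$, C1 is inherited from $g_n$. For $r>r_n$, the supremum and total variation of $g^\sharp$ on $\mathbb R$ are at most a fixed multiple of the bound at $r_n$. Thus C1 holds with a larger constant. So does C2, because $|\tau^\sharp-\tau|$ has an envelope of the form $G$ and $B=0$.

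In the setting of Remark 4, $r_n$ and $\zeta_n$ can be held fixed, since part (a) of Theorem 3 needs only disjoint intervals. The pieces can then be joined to $\tau_0$ by fixed smooth cutoffs. ∎

**Proof of Theorem 3.** (a) Suppose that the probability in question tends to one along a subsequence. Put

$$s_*^2=a^\top I_*^{-1}a,\qquad u=I_*^{-1}a/s_*^2,\qquad\varsigma=(2-\epsilon)z_{\alpha/2}s_* .$$

Then $a^\top u=1$ and $u^\top I_*u=s_*^{-2}$. By Remark 3, we can choose smooth compactly supported functions $\phi(\cdot,w)$ such that $\eta=\dot h\,u^\top X_{-1}-\phi(U,W)$ satisfies

$$\varsigma\|\eta\|/2<z_{\alpha/2}. \tag{A.5}$$

Fix an integer $m$. For $i=1,\dots,m$, put $b_i=b+i\varsigma u/\sqrt{\lambda_n}$, $\beta_i=(1,b_i^\top)^\top$ and

$$\tau_i'(x,w)=\tau_0+\delta_nh_0(\beta_i^\top x+\zeta^\top w)-i\varsigma n^{-1/2}\phi(\beta_i^\top x,w).$$

By C5, $\|\sqrt n(\tau_i'-\tau)-i\varsigma\eta\|\to0$.

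Let $\mathcal E_i$ be the event that $\mathcal I_n$ contains $a^\top b_i$ and has length at most $(1-\epsilon)\ell_n$. These events are disjoint, because consecutive targets are $(1-\epsilon/2)\ell_n$ apart. By Lemma 5(ii) and honesty, the coverage under $P[\tau_i']$ is at least $1-\alpha-o(1)$. By contiguity, the length restriction holds under $P[\tau_i']$ with probability tending to one.

Writing $\Lambda_i=dP[\tau_i']/dP[\tau]$, we obtain

$$m(1-\alpha)-o(1)\le\sum_iP[\tau_i'](\mathcal E_i)\le E\max_i\Lambda_i .$$

By Lemma 5(i), the $\Lambda_i$ converge jointly to the likelihood ratios of $m$ unit-variance normal laws whose means are $\varsigma\|\eta\|$ apart. They are uniformly integrable, since they and their limits are nonnegative with mean one. Hence

$$E\max_i\Lambda_i\to1+(m-1)\{2\Phi(\varsigma\|\eta\|/2)-1\}.$$

By (A.5), the term in braces is below $1-\alpha$. This is a contradiction for large $m$.

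(b) Under the constant effect $\tau_0$, every $b$ is a valid parameter. So an honest interval contains both $n$ and $-n$ with $P[\tau_0]$-probability at least $1-2\alpha-o(1)$. Along any subsequence on which $\lambda_n$ converges, Lemma 5(i) makes $P[\tau_0]$ contiguous to $P[\tau]$. The $P[\tau]$-probability of this event therefore cannot tend to zero.

(c) Apply Lemma 5(ii) with $\tau_n'=\tau$, once for each sign. Under $P[\tau]$, the interval contains a point at least $n$ with probability at least $1-\alpha-o(1)$. The same holds for a point at most $-n$. Intersecting the two events proves the claim. ∎

**Proof of Theorem 4.** (a) Under the hypothesis, $\langle A,\beta\xi^\top\rangle=0$. The claim follows from parts (iii) and (iv) of Lemma 1.

(b) For smooth compactly supported $\phi(\cdot,w)$, put $\tau'=\tau_0+\delta_n\phi(x_1+b'^\top x_{-1},w)$. By Lemma 5(ii), an honest test has limiting level at most $\alpha$ under $P[\tau']$. By Lemma 5(i) and the Neyman–Pearson lemma, its limiting power under $P[\tau]$ is at most $\Phi(\sqrt\lambda\|h-\phi\|-z_\alpha)$. Taking the infimum over $\phi$ gives the upper bound.

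For attainment, let $h^\perp$ be the residual of $h$ after projection on the functions of $(X_1+b'^\top X_{-1},W)$. It is nonzero. Otherwise the nonzero vector $\beta\bar\xi_{j_0}$ would also be proportional to $(1,b'^\top)^\top$, by (2.2).

Use Lemma 4 to choose $\phi_{b',c}$ close to $h^\perp$. Let $A$ have columns $A_{b'}(c_j)(1+E|r_j|^2)^{1/2}/\kappa_j$. By part (a), the test is honest for the value $b'$. By (A.4), $\hat\Sigma(A)\to_p\|\phi_{b',c}\|^2$.

Since $\hat\pi=\pi$, we have $\sigma^2\le\operatorname{Var}(\hat Y\mid X,W)\le E[\hat e^2\mid X,W]$. So the conditional variance of $\langle A,Z\rangle$ has the same limit. Lemma 1, Lemma 3, (A.3) and Lyapunov's theorem now give

$$\langle A,T\rangle\to_dN\big(\sqrt\lambda\,(\phi_{b',c},h),\ \|\phi_{b',c}\|^2\big).$$

The limiting power is $\Phi\{\sqrt\lambda\,(\phi_{b',c},h)/\|\phi_{b',c}\|-z_\alpha\}$. It tends to $\Phi(d-z_\alpha)$ as $\phi_{b',c}\to h^\perp$. ∎
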